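\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{observation}[lemma]{Observation}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\algbox}[1]{\par\medskip\noindent\fbox{\parbox{0.97\textwidth}{#1}}\par\medskip}

\title{Approximating the sum of squared influences and the noise covariance of a monotone Boolean function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a theorem of Benjamini, Kalai and Schramm, a sequence of monotone Boolean functions is noise sensitive exactly when the sum of squared influences $H[f]$ tends to zero. We determine, up to factors polylogarithmic in $n$, the query complexity of approximating $H[f]$ multiplicatively for monotone $f:\{0,1\}^n\to\{0,1\}$, when $H[f]$ is at least inverse polynomial. For constant $C$ and $n^{-C}\le\tau\le 1/2$, distinguishing $H[f]\le\tau$ from $H[f]\ge 2\tau$ takes
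$$\tilde\Theta\left(\tau^{-1/2}+\min\{\tau^{-1},\sqrt n\}\right)$$
adaptive queries. Thus the complexity stays at $\tilde\Theta(\sqrt n)$ throughout the range $1/n\le\tau\le1/\sqrt n$. Our bounds also match for larger approximation factors.

We further study the noise covariance at a constant noise rate $0<\delta<1/2$, which is half the gap $NS_{1/2}[f]-NS_\delta[f]$. For monotone functions with bias in $[1/4,3/4]$, approximating it within a factor $1\pm1/4$ requires $\tilde\Omega(n^{1-\delta})$ queries, and $\tilde O(n^{1-c\delta})$ queries suffice, where $c>0$ is an absolute constant.

The main lower bound hides a coordinate in a random DNF and is proved by an entropy argument. The main algorithm uses a bijection of the hypercube to sample a set of coordinates whose marginals are exactly the influences, at a cost of $O(\log n)$ queries per element.
\end{abstract}

\section{Introduction}

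Let $f:\{0,1\}^n\to\{0,1\}$. Draw a uniform input $x$, and let $z$ be a copy of $x$ in which every bit is corrupted independently with probability $\delta$. The \emph{noise sensitivity} $NS_\delta[f]$ is the probability that $f(x)\ne f(z)$. It is nondecreasing for $\delta\in[0,1/2]$, and at $\delta=1/2$ the two inputs are independent. Benjamini, Kalai and Schramm \cite{BKS} call a sequence of functions \emph{noise sensitive} if the gap $NS_{1/2}[f]-NS_\delta[f]$ tends to zero for every fixed $\delta\in(0,1/2)$. See \cite{OD} for the uses of these notions in learning, hardness of approximation and social choice.

Rubinfeld and Vasilyan \cite{RV} asked how much monotonicity helps an algorithm that must approximate $NS_\delta[f]$ multiplicatively from queries to $f$. For inverse polynomial values of $NS_\delta[f]$, they showed that it saves a factor of about $1/(\delta\sqrt n)$ over sampling when $1/n\le\delta\le1/\sqrt n$, and at most $n^{o(1)}$ when $\delta$ is larger. Their work builds on the algorithm of Ron, Rubinfeld, Safra, Samorodnitsky and Weinstein \cite{RRSSW} for the total influence $I[f]$, which is the slope of the curve $\delta\mapsto NS_\delta[f]$ at $\delta=0$.

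We ask how far such savings extend at the other end of the curve. For a noise sensitive function and constant $\delta$, an approximation of $NS_\delta[f]$ says little about the gap, which is the quantity of interest. We therefore want to approximate the gap itself, normalized as
$$G_\delta[f]=\frac{NS_{1/2}[f]-NS_\delta[f]}{1/2-\delta}=\frac{4}{1-2\delta}\Cov(f(x),f(z)).$$
We call this the (normalized) \emph{noise covariance}. Its limit $G_{1/2}[f]$ is the slope of the curve at $\delta=1/2$. For monotone $f$ this slope equals the sum of squared influences
$$H[f]=\sum_{i=1}^n\Inf_i[f]^2 ,$$
and a sequence of monotone functions is noise sensitive if and only if $H[f]\to0$ \cite{BKS}.

Existing tools give the following. For constant $\delta<1/2$, sampling pairs $(x,z)$ takes $O(1/G_\delta[f]^2)$ queries. Matulef, O'Donnell, Rubinfeld and Servedio \cite{MORS} estimate the level-one Fourier weight, which is $H[f]$ for monotone $f$, with a number of queries polynomial in the inverse of the additive error. One can also count collisions among the directions of influential edges drawn by the sampler of \cite{RV}, which takes about $\sqrt{n/H[f]}$ queries. A balanced monotone function can have $G_\delta[f]=\tilde O(1/n)$, and then none of these methods is polynomially better than $n$ queries. We know of no earlier lower bounds stated for approximating $H[f]$ or $G_\delta[f]$ for monotone $f$.

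\subsection{Results}

Throughout, $C\ge1$ and $\delta\in(0,1/2]$ are constants and $n$ is sufficiently large. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide factors polylogarithmic in $n$, which may depend on $C$ and $\delta$. We start with the algorithm.

\begin{theorem}\label{thm:alg}
There is an absolute constant $c\in(0,1/4]$ such that the following holds. Put $\beta=1/2$ if $\delta=1/2$, and $\beta=1-c\delta$ otherwise. There is an algorithm that, given $0<\epsilon\le1/4$ and oracle access to a monotone $f$ with $G=G_\delta[f]\ge n^{-C}$, approximates $G$ within a factor $1\pm\epsilon$ with probability at least $2/3$. Its expected number of queries is
$$\tilde O\left(\min\left\{\frac1G,\ \frac{1+\sqrt{nG}}{G^{\beta}}\right\}\right)\cdot\poly(1/\epsilon).$$
\end{theorem}

Let $Q_\delta(n,\tau_0,\tau_1)$ be the least number of queries with which a randomized adaptive algorithm, given a monotone $f$, can distinguish $G_\delta[f]\le\tau_0$ from $G_\delta[f]\ge\tau_1$ with probability at least $2/3$.

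\begin{theorem}\label{thm:lower}
If $n^{-C}\le\tau_0\le\tau_1/2\le1/2$, then
$$Q_\delta(n,\tau_0,\tau_1)=\tilde\Omega\left(\frac1{\tau_1^{1-\delta}}+\min\left\{\frac1{\tau_1},\sqrt{\frac{n\tau_0}{\tau_1}}\right\}\right).$$
\end{theorem}

\begin{theorem}\label{thm:tight}
Suppose $n^{-C}\le\tau_0\le\tau_1/2\le1/2$. For the sum of squared influences the lower bound is tight:
$$Q_{1/2}(n,\tau_0,\tau_1)=\tilde\Theta\left(\frac1{\sqrt{\tau_1}}+\min\left\{\frac1{\tau_1},\sqrt{\frac{n\tau_0}{\tau_1}}\right\}\right).$$
Also, for every constant $\delta$, if $\tau_0\tau_1\ge1/n$ then $Q_\delta(n,\tau_0,\tau_1)=\tilde\Theta(1/\tau_1)$.
\end{theorem}

\noindent\textbf{Remark:} Distinguishing $H[f]\le\tau$ from $H[f]\ge2\tau$ therefore has three regimes.
\begin{center}
\begin{tabular}{c|c|c|c}
range & $n^{-1/2}\le\tau\le1/2$ & $n^{-1}\le\tau\le n^{-1/2}$ & $n^{-C}\le\tau\le n^{-1}$\\ \hline
queries & $\tilde\Theta(1/\tau)$ & $\tilde\Theta(\sqrt n)$ & $\tilde\Theta(1/\sqrt\tau)$
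\end{tabular}
\end{center}
In the first regime our upper bound is non-adaptive and estimates the level-one weight of any Boolean function. There, neither monotonicity nor adaptivity saves more than a polylogarithmic factor.

\begin{corollary}\label{cor:bal}
Consider monotone $f$ with $1/4\le\Pr[f(x)=1]\le3/4$, and approximation within a factor $1\pm1/4$. The worst-case query complexity of approximating $H[f]$ is $\tilde\Theta(\sqrt n)$. For constant $\delta<1/2$, that of approximating $G_\delta[f]$ lies between $\tilde\Omega(n^{1-\delta})$ and $\tilde O(n^{1-c\delta})$.
\end{corollary}

\subsection{Algorithm overview}\label{sec:overview}

The sampler of \cite{RV} spends about $\sqrt n/I[f]$ queries on each influential edge. We instead sample a whole set $R\subseteq[n]$ with $\Pr[i\in R]=\Inf_i[f]$ for every $i$, using $O(1+|R|\log n)$ queries. Two independent such sets have expected intersection size $H[f]$.

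To obtain $R$, we try to move from $x$ to its antipode without changing the value of $f$. Fix a binary tree of depth $\lceil\log_2n\rceil$ whose nodes are \emph{blocks} $B\subseteq[n]$. The root is $[n]$, the leaves are the singletons, and every other block is partitioned by its two children. Write $x^{\oplus B}$ for $x$ with the bits in $B$ flipped.

\algbox{\textbf{Procedure $\Phi_B(x)$}
\begin{enumerate}
\item If $f(x)=f(x^{\oplus B})$, return $x^{\oplus B}$. Otherwise we say that this call is \emph{blocked}.
\item If $B=\{i\}$, \emph{record} $i$ and return $x$.
\item Let $B_1,B_2$ be the children of $B$, and set $u:=x$.
\item Set $u:=\big(\Phi_{B_2}(\Phi_{B_1}(u))\big)^{\oplus B}$. If now $f(u)=f(u^{\oplus B})$, repeat this step.
\item Return $u^{\oplus B}$.
\end{enumerate}}

Let $R(x)$ be the set of coordinates recorded during $\Phi_{[n]}(x)$. The loop in step 4 follows a permutation until it first returns to a given set, as in the involution principle of Garsia and Milne \cite{GM}. This makes $\Phi_{[n]}$ a bijection. For monotone $f$ it sends each point of $f^{-1}(0)$ to a point of $f^{-1}(0)$ with disjoint support. That such a bijection exists is a theorem of Erd\H{o}s, Herzog and Sch\"onheim \cite{EHS}, strengthened by Berge \cite{Berge}; see also \cite{FK}. What we add is a way to evaluate one with few queries.

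\algbox{\textbf{Algorithm $\mathcal C_M$} (given oracle access to a monotone $f$)
\begin{enumerate}
\item Draw independent uniform points $x^1,\dots,x^M,y^1,\dots,y^M$.
\item Output $\hat H=M^{-2}\sum_{a,b=1}^M|R(x^a)\cap R(y^b)|$.
\end{enumerate}}

Up to a sign, the indicator vector of $R(x)$ is the average of two uniformly distributed sign vectors. This bounds the correlations inside $R(x)$, and $M=\tilde O(H[f]^{-1/2})$ turns out to suffice. Since $\E|R(x)|=I[f]\le\sqrt{nH[f]}$, the total cost is $\tilde O(H[f]^{-1/2}+\sqrt n)$. A similar inner product statistic, applied to random satisfying assignments, is used in \cite{CDHNSY} for testing halfspaces.

For $\delta<1/2$ we write $G_\delta[f]$ as a weighted average of $H$ over random restrictions of $f$. An inequality of Talagrand \cite{Tal} limits how much of this average can come from rare restrictions.

\subsection{Lower bound techniques}

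For the term $\tau_1^{-(1-\delta)}$ we use the truncation method of \cite{RV}. A function of small bias is placed on random coordinates, and all inputs of high weight are given the value one. We apply the method to a threshold function of $O(\log^2n)$ variables, whose noise covariance is large for its bias.

The other term needs a different argument, because the algorithm will find many satisfying assignments. We take a random DNF in the style of Talagrand \cite{Tal}, with $2^w$ terms of width $w$. Its noise covariance is $O(w^2/n)$. We then insert one secret coordinate into a $\theta$ fraction of the terms, which raises the covariance to $\Omega(\theta^2)$.

An algorithm can look for the secret coordinate in two ways. It can collect about $1/\theta^2$ satisfying assignments and notice a biased bit, or it can learn about $1/\theta$ terms at a cost of about $w$ queries each. We show that no adaptive strategy is much better. Conditioned on the transcript of a strengthened oracle, the terms remain independent. This lets us bound the evidence for the secret coordinate by $O(\theta^2)$ for each term found, plus $O(\theta/w)$ for each further bit learned.

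Talagrand functions underlie the adaptive lower bounds for testing monotonicity \cite{BB,CWX,CCCPS}, and we take from \cite{CWX} the idea of an oracle that names a satisfied term. Those bounds separate monotone from non-monotone functions, so they do not apply under our promise.

\subsection{Possibilities of improvement?}

For constant $\delta<1/2$ and covariance well below $n^{-1/2}$, our bounds do not match in general. Corollary~\ref{cor:bal} places the exponent at $1-\Theta(\delta)$, and we do not know whether it equals $1-\delta$. We have not optimized the logarithmic factors or the dependence on $\epsilon$.

\section{Preliminaries}

\subsection{Definitions}

A function $f$ is \emph{monotone} if changing an input bit from $0$ to $1$ never decreases it. We write $|x|$ for the Hamming weight, $\mu[f]=\Pr[f(x)=1]$ for the \emph{bias}, $\Inf_i[f]=\Pr[f(x)\ne f(x^{\oplus\{i\}})]$ and $I[f]=\sum_i\Inf_i[f]$.

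Put $F=2f-1$, $\chi_i(x)=2x_i-1$ and $\rho=1-2\delta$. Expand $F=\sum_S\hat F(S)\prod_{i\in S}\chi_i$, let $F^{=k}$ be its part of degree $k$, and let $W^k[f]=\sum_{|S|=k}\hat F(S)^2$. The Fourier formula for noise sensitivity \cite{OD} gives
\begin{equation}\label{eq:G}
G_\delta[f]=\sum_{k\ge1}\rho^{k-1}W^k[f],\qquad\text{and in particular}\qquad G_{1/2}[f]=W^1[f].
\end{equation}
If $f$ is monotone then $\hat F(\{i\})=\Inf_i[f]$, so $W^1[f]=H[f]$.

\begin{observation}\label{obs:basic}
The quantity $G_\delta[f]$ lies in $[0,1]$ and is nonincreasing in $\delta$. For monotone $f$ we have $I[f]^2/n\le H[f]\le G_\delta[f]$. For all Boolean $f$ and $g$,
$$\left|\sqrt{G_\delta[f]}-\sqrt{G_\delta[g]}\right|\le2\sqrt{\Pr[f(x)\ne g(x)]}.$$
\end{observation}
These follow from (\ref{eq:G}), the Cauchy--Schwarz inequality, and the fact that $\sqrt{G_\delta}$ is a seminorm of $F$ bounded by its $L_2$ norm.

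\subsection{Random restrictions}

A \emph{$t$-restriction} $\xi\in\{0,1,*\}^n$ independently fixes each coordinate to a uniform bit with probability $t$, and otherwise leaves it free. We view the restricted function $f_\xi$ as a function of $n$ variables that ignores the fixed ones. By orthogonality,
$\E_\xi\hat F_\xi(\{i\})^2=(1-t)\sum_{S\ni i}t^{|S|-1}\hat F(S)^2$. Hence, for $\delta<1/2$,
\begin{equation}\label{eq:restr}
\Delta(t):=\frac{\E_\xi W^1[f_\xi]}{1-t}=\sum_{k\ge1}kt^{k-1}W^k[f],
\qquad G_\delta[f]=\frac1\rho\int_0^\rho\Delta(t)\,dt .
\end{equation}

\begin{lemma}\label{lem:moment}
There is an absolute constant $c\in(0,1/4]$ such that for every monotone $f$ and every $t\in[0,1-2\delta]$, the random variable $X=H[f_\xi]$, where $\xi$ is a $t$-restriction, satisfies
$\E X^2\le e\,(\E X)^{1+4c\delta}$.
\end{lemma}
\begin{proof}See Appendix B.\end{proof}

\section{Algorithms for the noise covariance}

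\subsection{Main lemmas}

\begin{definition}
Let $n^{-O(1)}\le\tau\le1$ and $0<\epsilon\le1/4$. A \textbf{$(\tau,\epsilon)$-estimator} for a quantity $G$ is an algorithm whose output $\hat G$ satisfies $|\hat G-G|\le\epsilon\max\{G,\tau\}$ with probability at least $0.9$.
\end{definition}

\begin{lemma}\label{lem:general}
For arbitrary Boolean $f$, there is a non-adaptive $(\tau,\epsilon)$-estimator for $G_\delta[f]$ that makes $\tilde O(1/\tau)\poly(1/\epsilon)$ queries.
\end{lemma}
\begin{proof}See Appendix A.\end{proof}

\begin{lemma}\label{lem:monotone}
For monotone $f$, there is a $(\tau,\epsilon)$-estimator for $G_\delta[f]$ that makes $\tilde O\big((1+I[f])\,\tau^{-\beta}\epsilon^{-2}\big)$ queries in expectation, with $\beta$ as in Theorem~\ref{thm:alg}.
\end{lemma}

We prove Lemma~\ref{lem:monotone} in the next three subsections. First we deduce the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
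Take either estimator. Run it in rounds with $\tau=1,1/2,1/4,\dots$, down to the first value below $n^{-C}/4$. In each round take the median of $O(\log n)$ runs, so that the round fails with probability at most $n^{-C-1}$. Stop and output the estimate as soon as it is at least $2\tau$.

Suppose no round fails. A round with $\tau>G$ gives an estimate below $2\tau$, and a round with $\tau\le G/4$ gives one above $2\tau$. So we stop at some $\tau\in(G/8,G]$, and the relative error is at most $\epsilon$. Rounds with $\tau\le G/8$ are reached with probability at most $n^{-C-1}$, and the cost bound for each of them is $\tilde O(n^C)$ times the bound for $\tau=G$. Up to polylogarithmic factors, the expected cost is therefore the bound for $\tau=G$.

Run the two resulting algorithms side by side, alternating their queries, and return the first answer. Both are correct with probability $1-o(1)$. The stated cost follows from $I[f]\le\sqrt{nG}$.
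\end{proof}

\subsection{Sampling a set whose marginals are the influences}

Write $\Phi=\Phi_{[n]}$ for the procedure of Subsection~\ref{sec:overview}.

\begin{lemma}\label{lem:phi}
Let $f$ be monotone. Then $\Phi$ is a permutation of $\{0,1\}^n$ with $f\circ\Phi=f$. For all $x$ and $i$,
\begin{equation}\label{eq:R}
\mathbf 1[i\in R(x)]=F(x)\cdot\frac{\chi_i(x)+\chi_i(\Phi(x))}2 ,
\end{equation}
and $\Pr_x[i\in R(x)]=\Inf_i[f]$. Computing $\Phi(x)$ and $R(x)$ takes $O(1+|R(x)|\log n)$ queries.
\end{lemma}

\begin{proof}
Let $U_B=\{x:f(x)\ne f(x^{\oplus B})\}$. The map $x\mapsto x^{\oplus B}$ permutes both $U_B$ and its complement.

\emph{Step 1: each $\Phi_B$ terminates and is a permutation preserving $f$.} This is clear for leaves. Assume it for the children of $B$. Then $\Theta(u)=(\Phi_{B_2}(\Phi_{B_1}(u)))^{\oplus B}$ is a permutation, and
\begin{equation}\label{eq:theta}
f(\Theta(u)^{\oplus B})=f(u)\quad\text{for all }u.
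\end{equation}
For $x\in U_B$, the loop ends at $\Theta^k(x)$, where $k\ge1$ is least with $\Theta^k(x)\in U_B$. Such a $k$ exists because $x$ lies on a cycle of $\Theta$. This first-return map permutes $U_B$, so $\Phi_B$ is a permutation. For $0<j<k$ we have $\Theta^j(x)\notin U_B$, so (\ref{eq:theta}) gives $f(\Theta^j(x))=f(\Theta^{j-1}(x))$. One more use of (\ref{eq:theta}) gives $f(\Phi_B(x))=f(\Theta^{k-1}(x))=f(x)$.

\emph{Step 2: if $\Phi$ is run once on each of the $2^n$ inputs, then each call $\Phi_B(u)$ occurs at most once in total.} This holds at the root. Suppose it holds for $B$. The calls to $\Phi_{B_1}$ come from calls $\Phi_B(x)$ with $x\in U_B$, and their arguments are $x,\Theta(x),\dots,\Theta^{k-1}(x)$. For distinct $x\in U_B$ these are disjoint arcs of the cycles of $\Theta$, so no argument repeats. The arguments of $\Phi_{B_2}$ are their images under the permutation $\Phi_{B_1}$, so they do not repeat either.

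Let $r_i(x)$ be the number of times that $i$ is recorded during $\Phi(x)$. Each record comes from a call $\Phi_{\{i\}}(u)$ with $u\in U_{\{i\}}$. Hence
\begin{equation}\label{eq:r}
\E\,r_i(x)\le2^{-n}|U_{\{i\}}|=\Inf_i[f].
\end{equation}

\emph{Step 3: proof of (\ref{eq:R}).} We claim that $\Phi_B(x)$ differs from $x^{\oplus B}$ exactly in the coordinates recorded an odd number of times during the call. This is clear for unblocked calls and for leaves. In the remaining case, induction shows that each pass through the loop changes $u$ exactly in the coordinates recorded an odd number of times in that pass. The claim follows.

Let $V_i(x)\in\{-1,0,1\}$ be the right side of (\ref{eq:R}). By the claim, $V_i(x)\ne0$ only if $r_i(x)$ is odd. So $V_i(x)\le r_i(x)$. On the other hand, by Step 1 and monotonicity,
$$\E V_i(x)=\tfrac12\E[F(x)\chi_i(x)]+\tfrac12\E[F(\Phi(x))\chi_i(\Phi(x))]=\hat F(\{i\})=\Inf_i[f].$$
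Together with (\ref{eq:r}), this forces $V_i(x)=r_i(x)\in\{0,1\}$ for every $x$. This proves (\ref{eq:R}) and the formula for $\Pr[i\in R(x)]$.

\emph{Step 4: the number of queries.} Every pass through the loop contains a blocked call to a child. Otherwise the point $u$ at the start of the pass would satisfy $u\notin U_B$ and $\Theta(u)=u$, which is impossible because $u$ is on the cycle of a point of $U_B$.

Consequently every blocked call is a blocked leaf call or an ancestor of one. By Step 3 there are exactly $|R(x)|$ blocked leaf calls. So there are $O(|R(x)|\log n)$ blocked calls, and at most as many passes. Each pass makes two calls, and each pass or call makes $O(1)$ queries of its own.
\end{proof}

\subsection{Counting collisions}

\begin{lemma}\label{lem:coll}
Let $f$ be monotone, $H=H[f]$, and $s=\sqrt{H\ln(4n/H)}$, with $s=0$ if $H=0$. The output of $\mathcal C_M$ satisfies $\E\hat H=H$ and $\E\hat H^2\le(H+s/M)^2$. The expected number of queries is $O(M(1+I[f]\log n))$.
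\end{lemma}

\begin{proof}
Let $V$ be the indicator vector of $R(x)$, and put $v=\E V=(\Inf_i[f])_i$ and $\Sigma=\E VV^{\top}$. Let $a$ be a unit vector. By (\ref{eq:R}),
$$\langle a,V\rangle\le\tfrac12|\langle a,\chi(x)\rangle|+\tfrac12|\langle a,\chi(\Phi(x))\rangle| .$$
Both $x$ and $\Phi(x)$ are uniform, so convexity gives $\E e^{\lambda\langle a,V\rangle}\le2e^{\lambda^2/2}$ for $\lambda>0$. If $v_i>0$, Jensen's inequality yields
$$\E[\langle a,V\rangle\mid V_i=1]\le\min_{\lambda>0}\left(\frac\lambda2+\frac{\ln(2/v_i)}\lambda\right)=\sqrt{\ln(4/v_i^2)}.$$
As $a$ was arbitrary, row $i$ of $\Sigma$ has squared norm at most $v_i^2\ln(4/v_i^2)$. Rows with $v_i=0$ vanish. By concavity of the logarithm, the Frobenius norm of $\Sigma$ satisfies
$$\|\Sigma\|_{\rm F}^2\le H\sum_{i:v_i>0}\frac{v_i^2}H\ln\frac4{v_i^2}\le H\ln\frac{4n}H=s^2 .$$

Now $\hat H$ is the inner product of two independent averages of $M$ copies of $V$, so its mean is $\|v\|^2=H$. Each average has second moment matrix $(1-1/M)vv^\top+\Sigma/M$. Thus
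$$\E\hat H^2=\big\|(1-1/M)vv^\top+\Sigma/M\big\|_{\rm F}^2\le(H+s/M)^2 .$$
The query bound follows from Lemma~\ref{lem:phi} and $\E|R(x)|=I[f]$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:monotone}}

Let $G=G_\delta[f]$, $\tau'=\max\{G,\tau\}$ and $L=\ln(4n/\tau)$. The function $y\ln(4n/y)$ is increasing and concave on $[0,1]$. In particular $G\ln(4n/G)\le\tau'L$.

\emph{The case $\delta=1/2$.} Run $\mathcal C_M$ with $M=\lceil30\epsilon^{-2}\sqrt{L/\tau}\rceil$. Then $s/M\le\epsilon^2\tau'/30$, so
$\Var\hat H\le2Hs/M+s^2/M^2\le\epsilon^2\tau'^2/10$. Chebyshev's inequality finishes this case.

\emph{The case $\delta<1/2$.} Put $\alpha=c\delta$ and $M=\lceil\tau^{-\alpha}\rceil$. In one trial, choose $t$ uniformly in $[0,\rho]$ and a $t$-restriction $\xi$, run $\mathcal C_M$ on $f_\xi$, and divide the output by $1-t$. Call the result $Z$. By (\ref{eq:restr}), $\E Z=G$.

Let $X=H[f_\xi]$. For $t\le\rho$, the Cauchy--Schwarz inequality gives
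$$\Delta(t)^2\le G\sum_{k\ge1}k^2\rho^{k-1}W^k[f]=O(G).$$
Hence Lemma~\ref{lem:moment} and (\ref{eq:restr}) give $\E X^2\le e\,\E_t\Delta(t)^{1+4\alpha}=O(G^{1+2\alpha})$. Also $\E X\le G$, so $\E[X\ln(4n/X)]\le\tau'L$. Since $1-t\ge2\delta$, Lemma~\ref{lem:coll} gives
$$\E Z^2=O\left(G^{1+2\alpha}+\tau^{2\alpha}\tau'L\right)=O\left(L\,\tau^{2\alpha-1}\tau'^2\right).$$
So the average of $O(L\tau^{2\alpha-1}\epsilon^{-2})$ trials is a $(\tau,\epsilon)$-estimator. As $\E_\xi I[f_\xi]=(1-t)I[f]$, a trial makes $O(\tau^{-\alpha}(1+I[f]\log n))$ queries in expectation. Multiplying these bounds proves the lemma. \qed

\section{Lower bounding the query complexity}

We state three lemmas, derive the remaining results from them, and then prove them in separate subsections. The first lemma gives the term $\tau_1^{-(1-\delta)}$.

\begin{lemma}\label{lem:thin}
There is a constant $K=K(\delta)\ge1$ such that the following holds for $n^{-C}\le\tau_1\le\ln^{-K}n$. There are a monotone $f_0$ with $G_\delta[f_0]=n^{-\omega(1)}$ and a distribution on monotone functions $f$ with $G_\delta[f]\ge\tau_1$, such that distinguishing $f_0$ from $f$ with probability $2/3$ takes $\tilde\Omega(\tau_1^{-(1-\delta)})$ queries. All these functions have bias $o(1)$.
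\end{lemma}

For the other term, fix an integer $w$ with $\ln^2n\le w\le n^{1/3}$, and a number $\theta$ with $n^{-O(1)}\le\theta=o(1)$. Put
$$N=2^w,\qquad m=\lfloor n/2+n/w\rfloor .$$
A \emph{term} is a tuple $T\in[n]^w$. It is \emph{satisfied} by $x$ if $x_{T(s)}=1$ for all $s\in[w]$. We draw terms $T_1,\dots,T_N$ independently, in one of the following ways.
\begin{itemize}
\item Under $\mathcal D_0$, each term is uniform.
\item Under $\mathcal D_i$, for $i\in[n]$, each term is first drawn uniformly. Then, with probability $\theta$, a uniformly chosen entry of it is overwritten by $i$.
\end{itemize}
Let $g(x)=1$ if $x$ satisfies some term, and $g(x)=0$ otherwise. The algorithm is given the monotone function $f(x)=g(x)\vee\mathbf 1[|x|>m]$. By Hoeffding's inequality, $f$ and $g$ differ on at most an $e^{-2n^{1/3}}$ fraction of the inputs.

\begin{lemma}\label{lem:values}
(a) Under $\mathcal D_0$, $\E\,G_\delta[g]\le4w^2/n+n^{-\omega(1)}$.

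(b) Under $\mathcal D_0$, $\mu[g]=1-1/e+o(1)$ with probability $1-o(1)$.

(c) Under $\mathcal D_i$, $\Inf_i[g]\ge\theta/2$ with probability $1-o(1)$.
\end{lemma}

\begin{lemma}\label{lem:indist}
Consider an adaptive algorithm that makes at most $q\ge1$ queries to $f$. Suppose its acceptance probabilities under $\mathcal D_0$ and under the mixture $\frac1n\sum_{i=1}^n\mathcal D_i$ differ by $\eta$. Then
$$2\eta^2\le9q\theta^2+\frac{12\theta}w\,q\,(\ln(3q)+2).$$
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $\tau_1>\ln^{-K}n$, the claimed bound is polylogarithmic. It holds because a query is needed to tell a constant function ($G_\delta=0$) from a dictator ($G_\delta=1$). So assume $\tau_1\le\ln^{-K}n$. Lemma~\ref{lem:thin} gives the first term. If $\sqrt{n\tau_0}\le\ln^3n$, the second term is at most $\ln^3n$ times the first, and we are done.

Otherwise take
$$w=\left\lfloor\min\{n^{1/3},\sqrt{n\tau_0}/20\}\right\rfloor,\qquad\theta=4\sqrt{\tau_1}.$$
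Under $\mathcal D_0$, Lemma~\ref{lem:values}(a) and Markov's inequality give $G_\delta[g]\le\tau_0/4$ with probability at least $0.95$. Under each $\mathcal D_i$, we have $G_\delta[g]\ge\Inf_i[g]^2\ge4\tau_1$ with probability $1-o(1)$. By Observation~\ref{obs:basic}, these events imply $G_\delta[f]\le\tau_0$ and $G_\delta[f]\ge\tau_1$ respectively.

A correct algorithm therefore has $\eta\ge1/5$, and Lemma~\ref{lem:indist} gives $q=\tilde\Omega(\min\{\theta^{-2},w/\theta\})$. If $\sqrt{n\tau_0}/20\le n^{1/3}$, this is the second term. If not, then $\tau_1\ge n^{-1/3}$, so $w/\theta\ge\theta^{-2}$ and $q=\tilde\Omega(1/\tau_1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
The lower bounds are in Theorem~\ref{thm:lower}. A $(\tau_1,1/5)$-estimator solves the problem, by comparing its output with $3\tau_1/4$. So Lemma~\ref{lem:general} gives $Q_\delta=\tilde O(1/\tau_1)$, which matches when $\tau_0\tau_1\ge1/n$.

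For $\delta=1/2$ we may instead use Lemma~\ref{lem:monotone}. If $H[f]\le\tau_0$ then $I[f]\le\sqrt{n\tau_0}$, so the expected cost is at most some $q_0=\tilde O((1+\sqrt{n\tau_0})/\sqrt{\tau_1})$. If the estimator has not finished after $10q_0$ queries, answer that $H[f]\ge\tau_1$. The error probability is at most $0.2$. The better of the two algorithms attains the stated bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bal}]
The Poincar\'e inequality \cite{OD} gives $I[f]\ge4\mu[f](1-\mu[f])\ge3/4$. So $G_\delta[f]\ge1/(2n)$, and Theorem~\ref{thm:alg} gives the upper bounds. Its success probability is in fact $1-o(1)$, so a cutoff turns the expected cost into a worst-case cost.

For the lower bound, split the variables into two halves and put $\tau=(\ln^5n)/n$. Lemma~\ref{lem:values} with $w=\lceil\ln^2n\rceil$ provides a monotone $g$ on the first half with $\mu[g]=1-1/e+o(1)$ and $G_\delta[g]\le\tau$. On the second half, let $f$ be a function from Lemma~\ref{lem:thin} with $\tau_1=100\tau$. Then $f\vee g$ has bias $1-1/e+o(1)$. Since $1-(f\vee g)=(1-f)(1-g)$, Equation (\ref{eq:G}) gives
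$$G_\delta[f\vee g]=(1-\mu[g])^2G_\delta[f]+(1-\mu[f])^2G_\delta[g]+\tfrac\rho4G_\delta[f]G_\delta[g].$$
This is at most $3\tau$ if $f=f_0$, and at least $10\tau$ if $G_\delta[f]\ge\tau_1$. An approximation within a factor $1\pm1/4$ separates these cases, so it needs $\tilde\Omega(n^{1-\delta})$ queries.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:indist}}

By averaging, we may assume that the algorithm is deterministic. We may also assume that it makes exactly $q$ queries, each of weight at most $m$. We strengthen the oracle: on query $x$ it returns the least $j$ such that $x$ satisfies $T_j$, or ``none''. Let $\mathbf P_i$ be the law of the sequence $\omega$ of answers under $\mathcal D_i$.

Each answer imposes separate conditions on the individual terms. So the choices of $(T_1,\dots,T_N)$ that produce a possible transcript $\omega$ form a product $A_1\times\dots\times A_N$ of nonempty subsets of $[n]^w$.

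Call $j$ \emph{found} if it occurs in $\omega$. For a found $j$, let $X_j\subseteq[n]$ be a set of size $m$ that contains the support of the first query answered by $j$. For all other $j$, let $X_j=[n]$. Then $A_j\subseteq X_j^w$. Define
$$d_j=\ln\big(|X_j|^w/|A_j|\big)\ge0 .$$
This measures what is known about $T_j$ beyond the fact that its entries lie in $X_j$.

\emph{Step 1: the total knowledge is small.} We claim that
\begin{equation}\label{eq:info}
\E_{\mathbf P_0}\sum_jd_j\le q(\ln(3q)+2).
\end{equation}
Give an answer weight $1/3$ if it is ``none'', weight $1/(3q)$ if it is an index seen before, and weight $1/(3N)$ if it is a new index. Let $\nu(\omega)$ be the product of the weights in $\omega$. At each step the weights of the possible answers sum to at most one, so $\sum_\omega\nu(\omega)\le1$. If $k\le q$ indices are found, then
$$\nu(\omega)\ge(3q)^{-q}N^{-k},\qquad
\mathbf P_0(\omega)=(m/n)^{wk}e^{-\sum_jd_j}\le(e^2/N)^ke^{-\sum_jd_j}.$$
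Hence $\sum_jd_j\le q(\ln(3q)+2)+\ln(\nu(\omega)/\mathbf P_0(\omega))$. The last term has nonpositive expectation by Jensen's inequality. This proves (\ref{eq:info}).

\emph{Step 2: the likelihood ratio.} Let $p_j$ be the law of $T(s)$, where $T\in A_j$ and $s\in[w]$ are uniform and independent. Under $\mathcal D_i$, the law of a term has density $1-\theta+\theta\frac nw|\{s:T(s)=i\}|$ with respect to the uniform law. Averaging this over each $A_j$ gives
$$\frac{\mathbf P_i(\omega)}{\mathbf P_0(\omega)}=\prod_j\big(1+\theta(np_j(i)-1)\big).$$
Let $\psi(u)=u-\ln(1+u)$. Since $\sum_i(np_j(i)-1)=0$, we obtain
\begin{equation}\label{eq:kl}
\frac1n\sum_{i=1}^n\KL(\mathbf P_0\|\mathbf P_i)=\E_{\mathbf P_0}\sum_j\Psi_j,
\qquad\text{where }\ \Psi_j=\frac1n\sum_{i=1}^n\psi\big(\theta(np_j(i)-1)\big).
\end{equation}

\emph{Step 3: the contribution of one term.} By subadditivity and concavity of Shannon entropy, $\ln|A_j|$ is at most $w$ times the entropy of $p_j$. With $\varphi(\ell)=\ell\ln\ell-\ell+1\ge0$, this says that
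\begin{equation}\label{eq:sub}
\frac1{|X_j|}\sum_{i\in X_j}\varphi\big(|X_j|\,p_j(i)\big)\le\frac{d_j}w .
\end{equation}
We use two elementary inequalities:
$$\psi(u)\le\min\{u^2,|u|\}\quad(u\ge-1/2),\qquad
\min\{(\ell-1)^2,|\ell-1|\}\le3\varphi(\ell)\quad(\ell\ge0).$$
If $j$ is not found, they give $\psi(\theta(np_j(i)-1))\le3\theta\varphi(np_j(i))$. So $\Psi_j\le3\theta d_j/w$ by (\ref{eq:sub}).

If $j$ is found, write $\ell=mp_j(i)$, so that $\ell\le np_j(i)\le2\ell$. When $\ell\le2$, the $i$th summand of $\Psi_j$ is at most $9\theta^2$. When $\ell>2$, it is at most $2\theta\ell\le4\theta(\ell-1)\le12\theta\varphi(\ell)$. So $\Psi_j\le9\theta^2+12\theta d_j/w$ by (\ref{eq:sub}).

At most $q$ indices are found. By (\ref{eq:info}), the quantity (\ref{eq:kl}) is therefore at most $9q\theta^2+12\theta q(\ln(3q)+2)/w$. Convexity of relative entropy and Pinsker's inequality show that it is at least $2\eta^2$. \qed

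\subsection{Proof of Lemma~\ref{lem:values}}

Let $\#T$ be the number of distinct entries of $T$. Each entry of a uniform term repeats an earlier one with conditional probability at most $w/n$. So for a uniform term and $0\le\lambda\le1$,
\begin{equation}\label{eq:distinct}
\E\lambda^{\#T}\le(\lambda+w/n)^w .
\end{equation}

\emph{Part (a).} By Observation~\ref{obs:basic} we may assume $\delta\le1/4$, so $\rho\ge1/2$. Let $\bar g(x)$ be the expectation of $g(x)$ over the terms. Split each squared Fourier coefficient in (\ref{eq:G}), in expectation, into its squared mean and its variance. This gives
$$\E\,G_\delta[g]\le4\Var_x\bar g(x)+\frac4\rho\,\E_{x,z}\Cov_g(g(x),g(z)),$$
where $(x,z)$ is the pair in the definition of $NS_\delta$.

With $a=|x|/n$ we have $\bar g(x)=1-(1-a^w)^N$. Its derivative in $a$ is $Nwa^{w-1}(1-a^w)^{N-1}$, which is at most $2w$. For $a\le1/2$ this follows from $Na^{w-1}\le2$, and for $a\ge1/2$ from $Na^w(1-a^w)^{N-1}\le1$. As $\Var a=1/(4n)$, the first summand is at most $4w^2/n$.

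Let $p$, $p'$ and $p''$ be the probabilities that a uniform term is satisfied by $x$, by $z$, and by both. Then
$$\Cov_g(g(x),g(z))=(1-p-p'+p'')^N-(1-p-p'+pp')^N\le Np''.$$
By (\ref{eq:distinct}),
$$N\,\E_{x,z}\,p''=N\,\E_T\left(\frac{1-\delta}2\right)^{\#T}\le(1-\delta+2w/n)^w=n^{-\omega(1)}.$$
This proves (a).

\emph{Parts (b) and (c).} A $1-o(1)$ fraction of the inputs satisfy $\big||x|-n/2\big|\le n^{0.6}$. Since $w\le n^{1/3}$, these inputs and their neighbors have $N(|x|/n)^w=1+o(1)$. So $\E\mu[g]=1-1/e+o(1)$ under $\mathcal D_0$.

Now consider $\mathcal D_i$ and such an input $x$. Let $p_0$ and $p_1$ be the probabilities that a term is satisfied by $x$ after $x_i$ is set to $0$ and to $1$. Let $a_0<a_1$ be the fractions of ones in these two points. Then
$$p_0=(1-\theta)a_0^w,\qquad p_1=(1-\theta)a_1^w+\theta a_1^{w-1}.$$
Thus $Np_1=1+o(1)$ and $N(p_1-p_0)\ge(2-o(1))\theta$. The probability that $g$ differs on the two points is
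$$(1-p_0)^N-(1-p_1)^N\ge N(p_1-p_0)(1-p_1)^{N-1}\ge(2/e-o(1))\theta .$$
So $\E\Inf_i[g]\ge(2/e-o(1))\theta$.

It remains to show concentration. Replacing a term $T$ by $T'$ changes $\mu[g]$ and $\Inf_i[g]$ by at most $2(2^{-\#T}+2^{-\#T'})$. Under either distribution a term has at least $w-1$ independent uniform entries, so $\E4^{-\#T}\le(1/4+w/n)^{w-1}=O(4^{-w})$ as in (\ref{eq:distinct}). By the Efron--Stein inequality \cite{BLM}, both variances are $O(N4^{-w})=n^{-\omega(1)}$. Chebyshev's inequality gives (b) and (c). \qed

\subsection{Proof of Lemma~\ref{lem:thin}}

We first find a monotone function $h$ of $b=O(\log^2n)$ variables with $G_\delta[h]\ge4\tau_1$ and $\mu[h]\le p$, where $p=\tilde O(\tau_1^{1-\delta})$ and $p=o(1)$.

If $\delta=1/2$, take $K=1$ and let $h$ be the AND of $b=\lfloor\frac12\log_2(1/\tau_1)\rfloor$ variables. Its bias is $p=2^{-b}\le2\sqrt{\tau_1}$, and $H[h]=4b\cdot4^{-b}\ge4\tau_1$.

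If $\delta<1/2$, take $K=21/\rho$, $b=\lceil\ln^2n\rceil$ and $p=(b^5\tau_1)^{1-\delta}$. Then $p^2\le b^{10}\tau_1^{1+\rho}\le\tau_1$. Define $a>0$ by $e^{-ba^2/2}=p$, so that $ba^4=O(1)$. Let $h(y)=1$ if and only if $\sum_i\chi_i(y)\ge ab$. Hoeffding's inequality gives $\mu[h]\le p$.

For a $\delta$-noisy pair $(y,z)$, the pairs $(y_i,z_i)$ are independent. They equal $01,10,00,11$ with probabilities $\frac\delta2,\frac\delta2,\frac{1-\delta}2,\frac{1-\delta}2$. Consider the event that $01$ and $10$ each occur exactly $\lfloor b\delta/2\rfloor$ times, and $00$ occurs exactly $\lfloor b(1-\delta-a)/2\rfloor$ times. On this event $h(y)=h(z)=1$. The relative entropy of these frequencies with respect to the probabilities is
$$D=\frac{a^2}{2(1-\delta)}+O(a^4+1/b).$$
By the method of types \cite[Theorem 11.1.4]{CT}, the event has probability at least
$$(b+1)^{-4}e^{-bD}=\Omega\big(b^{-4}p^{1/(1-\delta)}\big)=\Omega(b\tau_1).$$
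Hence $G_\delta[h]\ge\frac4\rho(\Omega(b\tau_1)-p^2)\ge4\tau_1$.

We now hide $h$ as in \cite{RV}. Let $m_0=\lfloor n/2+\sqrt n\ln n\rfloor$ and $f_0(x)=\mathbf 1[|x|>m_0]$, so $\mu[f_0]=n^{-\omega(1)}$. For a uniformly random injection $\sigma:[b]\to[n]$, put
$$f(x)=f_0(x)\vee h(x_{\sigma(1)},\dots,x_{\sigma(b)}).$$
Observation~\ref{obs:basic} gives $G_\delta[f_0]=n^{-\omega(1)}$ and $G_\delta[f]\ge\tau_1$.

Fix $x$ with $|x|=m_0$. Each value of $(x_{\sigma(1)},\dots,x_{\sigma(b)})$ has probability at most $(m_0/(n-b))^b\le2\cdot2^{-b}$. So $\Pr_\sigma[f(x)\ne f_0(x)]\le2p$. The same bound holds for $|x|<m_0$ by monotonicity, and trivially for $|x|>m_0$. Fix the coins of a $q$-query algorithm and run it on $f_0$. With probability at least $1-2pq$ over $\sigma$, it receives the same answers from $f$. Hence $q\ge1/(6p)$. \qed

\section*{Appendix A: Proof of Lemma~\ref{lem:general}}

\subsection*{The case $\delta=1/2$}

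We isolate the linear part of $F$ by a signed combination of noise operators, the device behind Pisier's bound on the Rademacher projection. For $y\in\{0,1\}^n$ and $s\in[-1,1]$, let $P_y(s)=\sum_ks^kF^{=k}(y)$. This is the expectation of $F(z)$, where $z$ is obtained by flipping each bit of $y$ with probability $(1-s)/2$.

Lagrange interpolation at the points $j/(2d)$, $|j|\le d$, shows that every polynomial $P$ of degree at most $2d$ satisfies
$$P'(0)=\sum_{0<|j|\le d}c_jP\Big(\frac j{2d}\Big),\qquad\text{where }\ |c_j|=\frac{2d}{|j|}\cdot\frac{(d!)^2}{(d+j)!\,(d-j)!}\le2d .$$
Let $\Lambda=\sum_j|c_j|$, so $1\le\Lambda\le4d^2$. Choose $d=O(\log(1/(\epsilon\tau)))$ with $\Lambda^24^{-d}\le\epsilon\tau/2$. Then
$$A(y):=\sum_jc_jP_y\Big(\frac j{2d}\Big)=F^{=1}(y)+r(y),$$
where $r$ has Fourier support on degrees above $2d$ and $\|r\|_2\le\Lambda4^{-d}$. Thus $\E A^2$ is within $\epsilon\tau/2$ of $W^1[f]$. Since $|A|\le\Lambda$, considering which of $|F^{=1}|$ and $|r|$ is larger gives $A^4\le16(F^{=1})^4+4\Lambda^2r^2$. As $\E(F^{=1})^4\le3W^1[f]^2$, we get $\E A^4\le48W^1[f]^2+\tau^2$.

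Choosing $j$ with probability $|c_j|/\Lambda$ and making one query gives an unbiased estimate of $A(y)$ of absolute value $\Lambda$. Pick $y$ uniformly, form two independent averages of $\lceil\Lambda^2/\tau\rceil$ such estimates, and let $Y$ be their product. Then
$$\E Y=\E A^2,\qquad\E Y^2\le\E(A^2+\tau)^2\le100\max\{W^1[f],\tau\}^2 .$$
By Chebyshev's inequality, the average of $\lceil4000/\epsilon^2\rceil$ copies of $Y$ is a $(\tau,\epsilon)$-estimator for $W^1[f]$.

\subsection*{The case $\delta<1/2$}

Choose $t$ uniformly in $[0,\rho]$ and a $t$-restriction $\xi$. Let $Z=W^1[f_\xi]/(1-t)$. Then $0\le Z\le1/(2\delta)$, and $\E Z=G:=G_\delta[f]$ by (\ref{eq:restr}). We split $Z$ into layers. Let $J=\lceil\log_2(1/(2\delta\tau))\rceil$, and for $z\ge0$ put
$$\pi_0(z)=\min\{z,\tau\},\qquad\pi_j(z)=\min\{z,2^j\tau\}-\min\{z,2^{j-1}\tau\}\quad(1\le j\le J).$$
Each $\pi_j$ is $1$-Lipschitz with values in $[0,2^j\tau]$, and $\sum_j\pi_j(Z)=Z$.

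Let $\eta=\epsilon/(100(J+1))$. For each $j$, draw $\lceil2^j/\eta^2\rceil$ independent pairs $(t,\xi)$. For each pair compute $\hat Z\ge0$ such that $|\hat Z-Z|\le\eta\max\{Z,2^j\tau\}$, except with probability $\eta2^{-j}$. Applying the previous case to $f_\xi$ and taking a median, this costs $\tilde O(1/(2^j\tau))\poly(1/\eta)$ queries. Average $\pi_j(\hat Z)$ over the pairs, and output the sum of these averages over $j$. The total cost is $\tilde O(1/\tau)\poly(1/\epsilon)$, and all queries are non-adaptive.

Suppose that $\hat Z$ is accurate. If $j\ge1$ and $Z<2^{j-2}\tau$, then $\pi_j(\hat Z)=\pi_j(Z)=0$. Otherwise $|\pi_j(\hat Z)-\pi_j(Z)|\le4\eta\max\{Z,\tau\}$. Including the event of failure,
$$\E|\pi_j(\hat Z)-\pi_j(Z)|\le4\eta(G+\tau)+\eta\tau\le9\eta\max\{G,\tau\}.$$
Also $\E\pi_j(Z)^2\le2^j\tau G$, so the average of the true values $\pi_j(Z)$ has standard deviation at most $\eta\sqrt{\tau G}$. The expected absolute error of the output is therefore at most $10\eta(J+1)\max\{G,\tau\}=\epsilon\max\{G,\tau\}/10$. Markov's inequality completes the proof. \qed

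\section*{Appendix B: Proof of Lemma~\ref{lem:moment}}

We use the following inequality of Talagrand \cite{Tal}; see also \cite[Lemma 5]{KK}. There is an absolute constant $K_0$ such that every monotone Boolean function $g$ satisfies
\begin{equation}\label{eq:tal}
W^2[g]\le K_0\,H[g]\ln(e/H[g]).
\end{equation}
Here and below, such an expression is zero when its argument is zero. We combine (\ref{eq:tal}) with a variant of Herbst's entropy argument \cite{BLM}. We may assume $\E X>0$.

Let $v(\xi)$ be the vector of influences of $f_\xi$, and let $h(\xi)=\|v(\xi)\|_2=\sqrt X$. Suppose that $j$ is free in $\xi$ and $b\in\{0,1\}$. Then $v_j(\xi^{j\to b})=0$, and for $i\ne j$,
$$v_i(\xi^{j\to b})=v_i(\xi)+(2b-1)\hat F_\xi(\{i,j\}).$$
These numbers are nonnegative for both values of $b$, so $h(\xi^{j\to b})\le2h(\xi)$. By the triangle inequality and (\ref{eq:tal}), with $K_1=2+4K_0$,
$$\sum_{j\text{ free}}\sum_b\big(h(\xi^{j\to b})-h(\xi)\big)^2\le2X+4W^2[f_\xi]\le K_1X\ln(e/X).$$
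For $1\le p\le2$, the mean value theorem now gives
\begin{equation}\label{eq:grad}
\sum_{j\text{ free}}\sum_b\big(h(\xi^{j\to b})^p-h(\xi)^p\big)^2\le16K_1X^p\ln(e/X).
\end{equation}

Write $\Ent(Y)=\E[Y\ln Y]-\E Y\ln\E Y$. Let $u\ge0$ be a function on $\{0,1,*\}$ with maximum $u_+>0$. Under any probability measure on these three points,
$$\Ent(u^2)\le\E\Big[u^2\ln\frac{u^2}{u_+^2}-u^2+u_+^2\Big]\le\E\frac{(u_+^2-u^2)^2}{u_+^2}\le4(u_+-\min u)^2\le8\sum_{b\in\{0,1\}}(u(b)-u(*))^2 .$$
Entropy is subadditive over independent coordinates \cite{BLM}. Apply the last inequality to $h^p$ in each coordinate $j$. The resulting bound does not depend on $\xi_j$, and $j$ is free with probability $1-t\ge2\delta$. So by (\ref{eq:grad}),
$$\Ent(X^p)\le\frac8{1-t}\,\E\sum_{j\text{ free}}\sum_b\big(h(\xi^{j\to b})^p-h(\xi)^p\big)^2\le\kappa\,\E[X^p\ln(e/X)],\qquad\kappa=\frac{64K_1}\delta .$$

Let $\Gamma(p)=\ln\E(X/e)^p$. Dividing by $\E X^p$, the last inequality reads $p\Gamma'(p)-\Gamma(p)\le-\kappa\Gamma'(p)$. Thus $\Gamma(p)/(p+\kappa)$ is nonincreasing on $[1,2]$, and $\Gamma(2)\le(1+\frac1{1+\kappa})\Gamma(1)$. It follows that
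$$\E X^2\le e\,(\E X)^{1+1/(1+\kappa)} .$$
Since $\E X\le1$ and $1/(1+\kappa)\ge\delta/(1+64K_1)$, the lemma holds with $c=1/(4+256K_1)$. \qed

\end{document}
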